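# Quickest Detection of Unknown Drift Changes with Delay Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based CUSUM rules for Markov processes use a model of the post-change kernel. We ask whether such a model is needed in high dimension. The data are frames of a $d$-dimensional diffusion, only a learned pre-change conditional score is available, and the post-change drift is an unknown smooth vector field. We show that a quartic expression in four consecutive pre-change scores estimates the mean square of the Hyvärinen score difference plus that of the curl of the change. A truncated CUSUM rule built on this statistic has mean time to false alarm at least $\gamma$. When smoothness and mixing bounds are polynomial in $d$, it detects every change of conditional Fisher divergence at least $\epsilon$ with delay $\mathrm{poly}(d,1/\epsilon)\log\gamma$ in each of three cases: the pre-change model is stable, the post-change process is reversible, or the pre-change model is reversible and the stationary law moves by a polynomial $\chi^2$-divergence. With independent samples from the same stationary laws, the delay can be exponential in $d$. We also show that some structural condition is necessary. There are smooth, rapidly mixing diffusions in which a change of Kullback–Leibler rate at least $1/2$ stays hidden for a time exponential in $d$, even under continuous observation.

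## I. Introduction

Quickest change detection seeks to raise an alarm soon after the law of a data stream changes, subject to a constraint on false alarms. When both laws are known, the CUSUM rule [2] is asymptotically optimal, for independent data [3] and for broad classes of dependent data [4].

In high dimension, likelihoods are often unavailable, and several works replace them by scores [5]–[7]. Chen, Banerjee and Tarokh [1] brought this approach to Markov processes. They learn the conditional scores of the pre- and post-change kernels and accumulate truncated Hyvärinen score differences. These methods need a post-change model, post-change training data, or a least favorable alternative. Yet the changes of most interest have often never been observed.

Without such information, existing theory meets the curse of dimensionality. Testing a density against all smooth alternatives takes exponentially many independent samples [8]. Worst-case identity testing of a Markov chain takes a trajectory whose length grows with the number of states [9]. For diffusions, the rates for estimating a drift [10], [11] and for testing it in supremum norm [12] deteriorate with the dimension. Kernel detectors for Markov data [13], [14] need no post-change model, but their guarantees involve a kernel discrepancy, which can be far smaller than the Kullback–Leibler (KL) rate. An analysis in fixed dimension cannot settle the question, since its constants may grow exponentially with $d$.

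We show that dependence in the data can remove the curse, and that it does not always do so. The key observation is that, inside an expectation, a pre-change conditional score acts as the operator $\nabla+u$, where $u$ is the unknown change of drift. Products of consecutive scores therefore compute nonlinear functionals of $u$ without estimating $u$.

Our main contributions are:

- A statistic of five consecutive frames whose mean is, up to a small error, a nonnegative divergence between the model and the unknown dynamics (Lemma III.1).
- Polynomial equivalence of this divergence and the conditional Fisher divergence under any one of three conditions (Lemmas II.2 and II.3).
- A truncated CUSUM rule that tolerates error in the learned score and has delay polynomial in the dimension (Theorem VII.2). To our knowledge, it is the first such guarantee over a nonparametric class of changes measured in KL rate.
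- Exponential lower bounds for independent samples (Theorem VIII.2) and for diffusions without a structural condition (Theorem VIII.3).

Several ingredients are classical. The fields $F$ and $\nabla H$ below are differences of the reciprocal characteristics of Krener [15] and Clark [16]. The operator $\nabla+u$ is familiar from the Feynman–Kac–Itô formula [17], and the current velocity from Nelson [18]. In stochastic thermodynamics, a first moment related to $H$ is recovered from short-time correlations [19], [20]. That moment can vanish under a large change, which is why we estimate second moments.

Section II defines the divergence, and Section III shows how to estimate it. Sections IV and V give the change point model and the algorithm. Sections VI and VII analyze false alarms and delay. Section VIII proves the lower bounds.

## II. A Local Divergence and Its Properties

### A. Regular Drifts

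Consider the diffusion
$$dX_t=\beta(X_t)\,dt+dW_t,\qquad \mathcal L_\beta=\tfrac12\Delta+\beta\cdot\nabla ,$$
on $\mathbb R^d$ or on a flat rectangular torus. Put $\langle x\rangle=1+|x|$. On a torus we set $|x|=0$ for all states, and increments are those of the unwrapped path.

Fix $L\ge\max(d,2)$. We write $f\lesssim g$ if $f\le L^Cg$ for an absolute constant $C$. Since $L\ge d$, the choice of tensor norms does not matter in such bounds.

**Assumption II.1 (Regularity).** A smooth drift $\beta$ is called *regular* if:

- (R1) $|\beta(x)|\le L\langle x\rangle$, and its partial derivatives of orders one to four are bounded by $L$.
- (R2) It has a stationary law $\pi$, and for all $x$ and $t$,
$$\|\mathbb P_x(X_t\in\cdot)-\pi\|_{TV}\le L\langle x\rangle e^{-t/L},\qquad (\mathbb E_x\langle X_t\rangle^{10})^{1/10}\le L(1+|x|e^{-t/L}).$$

*Remark.* On a torus, (R2) is the uniform ergodicity used in [1]. On $\mathbb R^d$ it also admits Ornstein–Uhlenbeck dynamics. The regime of interest is $L=d^{O(1)}$.

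Let $\beta$ be regular, and let $\|\cdot\|$ denote the $L^2(\pi)$ norm. Then $\pi\langle x\rangle^{10}\le L^{10}$. The law $\pi$ has a smooth positive density $\rho$, and $\|\nabla\log\rho\|\le2\|\beta\|\lesssim1$ by [21]. A cutoff argument gives
$$\pi[\operatorname{div}w]=-\pi[w\cdot\nabla\log\rho]\tag{1}$$
for smooth $w\in L^2(\pi)$ with $\operatorname{div}w\in L^1(\pi)$. The current velocity $v=\beta-\frac12\nabla\log\rho$ satisfies $\operatorname{div}(\rho v)=0$ and $\|v\|\lesssim1$. If $|f|\lesssim\langle x\rangle^j$ and $j+2k\le5$, then Cauchy–Schwarz gives
$$\|\langle x\rangle^kf\|\le\|f\|^{1/2}\|\langle x\rangle^{2k}f\|^{1/2}\lesssim\|f\|^{1/2}.\tag{2}$$

### B. Conditional Fisher Divergence and Local Divergence

The *model* is a known smooth drift $b$ satisfying (R1). At time step $\delta$ it defines the kernel $p(\cdot|x)=\mathcal N(x+\delta b(x),\delta I)$, with conditional score
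$$\nabla_y\log p(y|x)=b(x)-(y-x)/\delta .$$
Replacing $b$ by $\beta$ changes this score by $u=\beta-b$. The stationary conditional Fisher divergence is therefore
$$J(\beta)=\pi|u|^2 .$$
By Girsanov's theorem, $J/2$ is the KL rate between the two diffusions. It is also the score matching loss of [1] for these Gaussian kernels.

Define
$$H=|\beta|^2+\operatorname{div}\beta-|b|^2-\operatorname{div}b=\operatorname{div}u+(\beta+b)\cdot u,\qquad F_{ij}=\partial_iu_j-\partial_ju_i .$$
For gradient drifts, $2H$ is the difference of the Hyvärinen scores of the two stationary densities. The *local divergence* is
$$\mathcal G(\beta)=\pi\big[H^2+\tfrac12|F|^2\big],$$
where $|F|$ is the Frobenius norm. By (R1), we have $|H|\lesssim\langle x\rangle^2$, $|\nabla H|\lesssim\langle x\rangle$ and $|F|+|DF|\lesssim1$. Hence $J\lesssim1$ and $\mathcal G\lesssim1$. Equation (1) gives
$$\pi H=-J+2\pi[u\cdot v].\tag{3}$$

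### C. Comparison of the Two Divergences

**Lemma II.2.** For every regular $\beta$, $\mathcal G\lesssim J^{1/4}$.

*Proof.* By (1) and (2),
$$\pi H^2=\pi\big[u\cdot\big(H(\beta+b)-\nabla H-H\nabla\log\rho\big)\big]\lesssim\|u\|+\|\langle x\rangle^2u\|\lesssim J^{1/4}.$$
Likewise, (1) gives $\pi|F|^2=2\sum_{ij}\pi[F_{ij}\partial_iu_j]\lesssim\|u\|$. ∎

The converse holds under any one of the following conditions.

**(a) Stable model.** For every continuous path $(x_t)$, the solution of $\dot\Phi_t=Db(x_t)\Phi_t$, $\Phi_0=I$, has operator norm at most $Le^{-t/L}$.

**(b) Current with a stream function.** There is a smooth antisymmetric matrix field $\Psi$ with $\|\Psi\|\le L$ and $\rho v_i=\sum_j\partial_j(\rho\Psi_{ij})$.

**(c) Reversible model.** We have $b=\frac12\nabla\log\rho_b$ for a probability density $\rho_b$ with finite second moment, and $\chi^2(\rho\|\rho_b)\le L$.

*Remark.* Condition (a) places no restriction on $\beta$. It covers stable linear systems, strongly convex potentials, and drifts that contract in a fixed norm. Condition (b) places no restriction on $b$, and holds with $\Psi=0$ for every reversible $\beta$. Condition (c) includes all changes that preserve the stationary law of a reversible model.

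**Lemma II.3.** If $\beta$ is regular and (a), (b) or (c) holds, then $J\lesssim\mathcal G^{1/8}$.

*Proof. Case (a).* Let $A=\mathcal L_\beta u+(Db)^\top u$, so that $|A|+|DA|\lesssim\langle x\rangle$. Differentiating $H$ gives
$$A_i=\tfrac12\partial_iH-\sum_jF_{ij}\beta_j-\tfrac12\sum_j\partial_jF_{ij}.$$
Multiply by $A_i$, sum over $i$, and move the derivatives off $H$ and $F$ using (1). Together with (2), this yields
$$\|A\|^2\lesssim\pi\big[(|H|+|F|)(\langle x\rangle^2+\langle x\rangle|\nabla\log\rho|)\big]\lesssim\mathcal G^{1/4}.$$
Now take $\Phi$ along the diffusion with drift $\beta$. By Itô's formula, $\Phi_t^\top u(X_t)-\int_0^t\Phi_s^\top A(X_s)\,ds$ is a martingale. Letting $t\to\infty$ gives
$$u(x)=-\int_0^\infty\mathbb E_x[\Phi_s^\top A(X_s)]\,ds .$$
By stationarity, $\|u\|\le L^2\|A\|$. Thus $J\lesssim\mathcal G^{1/4}$.

*Case (b).* Integration by parts gives $2\pi[u\cdot v]=\sum_{ij}\pi[\Psi_{ij}F_{ij}]$. By (3), $J\le\|H\|+L\|F\|\lesssim\mathcal G^{1/2}$.

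*Case (c).* Since $\operatorname{div}(\rho v)=0$, we have $|\beta|^2+\operatorname{div}\beta=|v|^2+\Delta\sqrt\rho/\sqrt\rho$. The same identity holds for $b$ and $\rho_b$ with zero current. With $m=\sqrt{\rho\rho_b}$, it follows that
$$m(H-|v|^2)=\operatorname{div}\big(\sqrt{\rho_b}\,\nabla\sqrt\rho-\sqrt\rho\,\nabla\sqrt{\rho_b}\big).$$
The vector field on the right is integrable, because both Fisher informations are finite. Integrating against cutoffs and using Fatou's lemma, we obtain
$$\int m|v|^2\le\int m|H|\le\|H\| .$$
Cauchy–Schwarz and the $\chi^2$ bound now give
$$\pi|v|\le\Big(\int m|v|^2\Big)^{1/2}\Big(\int\rho^{3/2}\rho_b^{-1/2}\Big)^{1/2}\lesssim\mathcal G^{1/4}.$$
Therefore $\pi[|u||v|]\le(\pi|v|)^{1/2}(\pi[|u|^2|v|])^{1/2}\lesssim\mathcal G^{1/8}$, and (3) gives the claim.

Since $\mathcal G\lesssim1$, the exponent $1/8$ is valid in all three cases. ∎

## III. Estimating the Local Divergence from Conditional Scores

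Although $H$ and $F$ involve the unknown drift, $\mathcal G$ can be estimated from the scores of the model alone. Given five frames $X_0,X_\delta,\dots,X_{4\delta}$, put
$$\psi_k=-\nabla_y\log p(X_{k\delta}|X_{(k-1)\delta}),\qquad\bar\psi_k=\psi_k+2b(X_{(k-1)\delta}),$$
and define
$$\xi=(\bar\psi_1\cdot\psi_2)(\bar\psi_3\cdot\psi_4)+(\psi_1\cdot\psi_3)(\psi_2\cdot\psi_4)-(\psi_1\cdot\psi_4)(\psi_2\cdot\psi_3).\tag{4}$$

**Lemma III.1.** There is an absolute constant $C_1\ge1$ such that, for every regular $\beta$ and every $\delta\le1/L$,
$$|\mathbb E_\pi\xi-\mathcal G(\beta)|\le L^{C_1}\sqrt\delta,\qquad\mathbb E_\pi\xi^2\le L^{C_1}\delta^{-4}.$$

*Proof.* In stationarity, each $\psi_k$ and $\bar\psi_k$ has $L^8$ norm $\lesssim\delta^{-1/2}$. Hölder's inequality gives the second bound.

For the first bound, define
$$\mathcal T_if(x)=\mathbb E_x[\psi_{1,i}f(X_\delta)],\qquad\mathcal D_if=\partial_if+u_if .$$
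The Markov property gives
$$\mathbb E_x[\psi_{1,i}\psi_{2,j}\psi_{3,k}\psi_{4,l}]=\mathcal T_i\mathcal T_j\mathcal T_k\mathcal T_l1(x).$$
A factor $\bar\psi$ corresponds to the operator $\mathcal T_i+2b_i$.

*Step 1: $\mathcal T_i$ approximates $\mathcal D_i$.* Let $\|f\|_{k,m}=\max_{j\le k}\sup_x\langle x\rangle^{-m}|D^jf(x)|$. We claim that for $0\le k\le3$ and $0\le m\le5$,
$$\|\mathcal T_if\|_{k,m+1}\lesssim\|f\|_{k+1,m},\qquad\|(\mathcal T_i-\mathcal D_i)f\|_{k,m+2}\lesssim\sqrt\delta\,\|f\|_{k+2,m}.\tag{5}$$

Let $X_t^x$ be the solution started at $x$. Put $B(x)=\delta^{-1}\int_0^\delta\beta(X_t^x)\,dt$ and $W^*=\sup_{t\le\delta}|W_t|$. Grönwall's inequality and (R1) give, for $t\le\delta$,
$$|X_t^x-x|\lesssim W^*+\delta\langle x\rangle,\qquad|D^j(X_t^x-x)|\lesssim\delta\quad(1\le j\le3).$$
By the chain rule, $|D^j(B-\beta)|\lesssim W^*+\delta\langle x\rangle$ for $0\le j\le3$, and $|D^jB|\lesssim1$ for $1\le j\le3$.

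We have $X_\delta^x=x+W_\delta+\delta B$ and $\psi_1=W_\delta/\delta+B-b$. Gaussian integration by parts therefore gives
$$\mathcal T_if(x)=\mathbb E\,\partial_if(x+W_\delta)+\mathbb E\big[(B_i-b_i)f(X_\delta^x)\big]+\mathbb E\Big[W_{\delta,i}\int_0^1B\cdot\nabla f(x+W_\delta+s\delta B)\,ds\Big].$$
Differentiate up to $k$ times under the expectations. Every fixed $L^p$ norm of $W^*$ is $\lesssim\sqrt\delta$, so the first bound in (5) follows. By the mean value theorem, the three terms differ from $\partial_if$, $u_if$ and $0$, respectively, by $\lesssim\sqrt\delta\,\|f\|_{k+2,m}$ in the norm $\|\cdot\|_{k,m+2}$. This proves (5). The same bounds hold when $2b_i$ is added to both operators.

*Step 2: products.* For any four of these operators, write
$$\mathcal T^{(1)}\cdots\mathcal T^{(4)}1-\mathcal D^{(1)}\cdots\mathcal D^{(4)}1=\sum_{j=1}^4\mathcal T^{(1)}\cdots\mathcal T^{(j-1)}(\mathcal T^{(j)}-\mathcal D^{(j)})f_j ,$$
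where $f_j=\mathcal D^{(j+1)}\cdots\mathcal D^{(4)}1$. Condition (R1) gives $\|f_j\|_{j+1,4-j}\lesssim1$. By (5), each summand is $\lesssim\sqrt\delta\,\langle x\rangle^5$ in absolute value.

*Step 3: the limit.* Direct calculation gives
$$\sum_i(\mathcal D_i+2b_i)\mathcal D_i=2\mathcal L_\beta+H,\qquad\mathcal D_i\mathcal D_j-\mathcal D_j\mathcal D_i=F_{ij}.$$
The first term of (4) thus corresponds to $(2\mathcal L_\beta+H)^21=2\mathcal L_\beta H+H^2$. The other two terms correspond to
$$\sum_{ij}\mathcal D_i\mathcal D_j(\mathcal D_i\mathcal D_j-\mathcal D_j\mathcal D_i)1=\sum_{ij}\mathcal D_i\mathcal D_jF_{ij}=\tfrac12|F|^2,$$
where the last equality uses the antisymmetry of $F$. There are $O(d^2)$ products in total, so
$$\big|\mathbb E_x\xi-H^2-\tfrac12|F|^2-2\mathcal L_\beta H\big|\lesssim\sqrt\delta\,\langle x\rangle^5 .$$
Integrate against $\pi$ and use $\pi[\mathcal L_\beta H]=0$. ∎

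## IV. Change Point Model Formulation

The process starts with $\mathbb E|X_0|\le L$. It has a regular drift $\beta_0$ before an unknown time $\nu$, and continues from $X_\nu$ with a regular drift $\beta$. Neither drift is known. The observer knows $b$ and $L$ and receives equally spaced frames. The model $b$ may have been learned from earlier data, with error $J(\beta_0)$.

Write $\mathbb E_\nu$ for expectation under a change at $\nu$, and $\mathcal F_t$ for the history up to time $t$. For $\gamma\ge2$, a stopping time $T$ must satisfy $\mathbb E_\infty T\ge\gamma$. Our upper bounds control $\mathbb E_\nu[(T-\nu)^+|\mathcal F_\nu]$. Our lower bounds concern
$$\mathrm{MD}(T)=\sup_\nu\mathbb E_\nu[T-\nu\mid T>\nu].$$
On a torus, the upper bounds are uniform in the history, so they bound both Lorden's delay and $\mathrm{MD}(T)$.

## V. Score-Based Change Detection without a Post-Change Model

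### A. Truncated Stopping Rule

Fix a target level $\kappa\in(0,1]$ for $\mathcal G$, and let $\delta_0=(\kappa/(10L^{C_1}))^2$. Suppose the frame interval is at most $\delta_0$, and choose a multiple $\delta\in[\delta_0/2,\delta_0]$ of it. Set
$$\Sigma=L^{C_1}\delta^{-4},\qquad M=10\Sigma/\kappa,\qquad r=\kappa/M,\qquad\theta=r/(60L).$$
Let $\ell$ be the least multiple of $\delta$ with $\ell\ge4+2L\log(1/\theta)$.

Compute $\xi_n$ by (4) from the frames at times $n\ell-4\delta,\dots,n\ell$. As in [1], let $\varphi$ truncate to $[-M,M]$. With $z_n=\varphi(\xi_n)-\kappa/2$, define
$$T=\ell\cdot\inf\Big\{n\ge1:\max_{1\le k\le n}\sum_{i=k}^nz_i\ge M\log(12\gamma)\Big\}.\tag{6}$$
Each update takes four evaluations of $b$ and $O(d)$ arithmetic operations. No derivative of $b$ is evaluated.

### B. Drift of the Truncated Increments

**Lemma V.1.** Let $V(x)=1+\theta|x|$, and let the process have a regular drift. Then
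$$\mathcal G\le\kappa/10\ \Longrightarrow\ \mathbb E_x[e^{z_1/M}V(X_\ell)]\le V(x),$$
$$\mathcal G\ge\kappa\ \Longrightarrow\ \mathbb E_x[e^{-z_1/M}V(X_\ell)]\le e^{-r/10}V(x).$$

*Proof.* Put $\zeta=\varphi(\xi_1)/M\in[-1,1]$. Truncation changes the stationary mean of $\xi_1$ by at most $\Sigma/M=\kappa/10$. The error in Lemma III.1 is also at most $\kappa/10$. Moreover, $\mathbb E_\pi\zeta^2\le\Sigma/M^2=r/10$.

Since $e^t\le1+t+t^2$ on $[-1,1]$, we get $\mathbb E_\pi e^{\zeta}\le1+0.4r$ in the first case and $\mathbb E_\pi e^{-\zeta}\le1-0.7r$ in the second.

By the choice of $\ell$, we have $e^{-(\ell-4\delta)/L}\le\theta^2$. Hence (R2) gives
$$\mathbb E_x[e^{\pm\zeta}V(X_\ell)]\le\mathbb E_\pi e^{\pm\zeta}+eL\theta^2\langle x\rangle+eL\theta(1+\theta^2|x|)\le(\mathbb E_\pi e^{\pm\zeta}+r/10)V(x).$$
The right side is at most $e^{0.5r}V(x)$ in the first case and $e^{-0.6r}V(x)$ in the second. Finally, $z_1/M=\zeta-r/2$. ∎

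## VI. Analysis of False Alarms

**Theorem VI.1 (Mean Time to False Alarm).** If $\mathcal G(\beta_0)\le\kappa/10$, then the rule (6) satisfies $\mathbb E_\infty T\ge\gamma$.

*Proof.* By Lemma V.1, for each $k$ the sequence
$$V(X_{n\ell})\exp\Big(\frac1M\sum_{i=k}^nz_i\Big),\qquad n\ge k-1,$$
is a nonnegative supermartingale. By (R2) and $r\le1/L$, its initial mean is at most $1+\theta L(1+L)\le2$. Since $V\ge1$, Ville's inequality shows that the sum started at $k$ ever reaches the threshold with probability at most $1/(6\gamma)$.

Let $N=\lceil2\gamma\rceil\le3\gamma$. A union bound gives $\mathbb P_\infty(T\le N\ell)\le1/2$. Therefore $\mathbb E_\infty T\ge N\ell/2\ge\gamma$. ∎

## VII. Analysis of Detection Delay

The first bound needs no structural condition.

**Theorem VII.1 (Delay in Terms of the Local Divergence).** If $\mathcal G(\beta)\ge\kappa$, then for every $\nu$,
$$\mathbb E_\nu[(T-\nu)^+|\mathcal F_\nu]\lesssim\kappa^{-11}\log(\gamma\langle X_\nu\rangle).$$

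*Proof.* Let $k=\lceil\nu/\ell\rceil$. By (R2), $\mathbb E_\nu[V(X_{k\ell})|\mathcal F_\nu]\le2\langle X_\nu\rangle$. If $T>(k+n)\ell$, then $\sum_{i=k+1}^{k+n}z_i<M\log(12\gamma)$. Markov's inequality and Lemma V.1 give
$$\mathbb P_\nu(T>(k+n)\ell\mid\mathcal F_\nu)\le\min\{1,\,24\gamma\langle X_\nu\rangle e^{-nr/10}\}.$$
Summing over $n\ge0$ bounds the delay by
$$\ell\Big(2+\frac{10}r\big(1+\log(24\gamma\langle X_\nu\rangle)\big)\Big).$$
Here $1/r=10\Sigma/\kappa^2\lesssim\kappa^{-10}$ and $\ell\lesssim\kappa^{-1}$. ∎

We can now state the main result.

**Theorem VII.2 (Delay Polynomial in the Dimension).** There is an absolute constant $K$ with the following property. Let $\epsilon\in(0,1]$, let $b$ satisfy (R1), and let the frame interval be at most $(\epsilon/L)^K$. For a value of $\kappa$ depending only on $\epsilon$ and $L$, the rule (6) satisfies:

1. $\mathbb E_\infty T\ge\gamma$ for every regular $\beta_0$ with $J(\beta_0)\le(\epsilon/L)^K$.
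2. For every regular $\beta$ with $J(\beta)\ge\epsilon$ for which (a), (b) or (c) holds, and every $\nu$,
$$\mathbb E_\nu[(T-\nu)^+|\mathcal F_\nu]\le(L/\epsilon)^K\log(\gamma\langle X_\nu\rangle).$$

*Proof.* By Lemma II.3, there is an absolute constant $C_2$ such that $\mathcal G(\beta)\ge\kappa:=\epsilon^8L^{-C_2}$ for all $\beta$ in part 2. For $K$ large enough, the frame interval is at most $\delta_0$, and Lemma II.2 gives $\mathcal G(\beta_0)\le\kappa/10$. Apply Theorems VI.1 and VII.1, enlarging $K$ if necessary. ∎

*Remark.* The rule does not need to know which of (a), (b) and (c) holds. The learned score needs to be accurate only in mean square under the pre-change stationary law.

## VIII. Exponential Lower Bounds

In this section, $c$ and $C$ are positive absolute constants and $d$ is large. We use a standard reduction, following Lai [4].

**Lemma VIII.1.** Consider a finite family of post-change Markov laws. Suppose that, from every starting state, their uniform mixture over a horizon $m$ is within total variation $1/8$ of the pre-change law. If $\mathbb E_\infty T\ge4m$, then $\mathrm{MD}(T)\ge m/2$ for some member of the family.

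*Proof.* There is a $k\ge0$ with $\mathbb P_\infty(T>km)>0$ and $\mathbb P_\infty(T>(k+1)m\mid T>km)\ge3/4$. Otherwise, $\mathbb E_\infty T<m\sum_{k\ge0}(3/4)^k=4m$. Under the mixture with $\nu=km$, this conditional probability is at least $5/8$. The same then holds for some member. ∎

### A. Dependence Is Necessary

**Theorem VIII.2.** Let $\beta_0=b=-x/2$ on $\mathbb R^d$. There is a family of drifts, regular with $L\le d^C$, that satisfy (a), (b), (c) and $J\ge d^{-C}$, with the following property. If the observations are independent samples from the pre- and post-change stationary laws, then every rule with $\mathbb E_\infty T\ge2^d$ has $\mathrm{MD}(T)\ge e^{cd}$ for some member.

*Proof.* We use the classical random-sign construction [8]. Let $d=n+1$. Let $\omega$ be smooth, even and $[0,1]$-valued, equal to $0$ near $0$ and to $1$ outside $[-1,1]$. For $\sigma:\{\pm1\}^n\to\{\pm1\}$, put
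$$f_\sigma(x)=n^{-8}\,\sigma(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_n)\,\sin x_0\prod_{i=1}^n\omega(nx_i).$$
Let $\rho_\sigma$ be $1+f_\sigma$ times the standard Gaussian density, and let $\beta_\sigma=\frac12\nabla\log\rho_\sigma$.

Directional derivatives of $f_\sigma$ up to order five are $O(n^{15/2-8})=o(1)$. Thus $\beta_\sigma$ contracts at rate $1/4$. Synchronous coupling, the usual moment bounds, and the Girsanov estimate $\|\mathbb P_x(X_1\in\cdot)-\mathbb P_y(X_1\in\cdot)\|_{TV}\le C|x-y|$ give (R2). Conditions (a)–(c) are immediate. The derivative in $x_0$ gives $J\ge cn^{-16}$.

If the last $n$ coordinates of $m$ samples lie in distinct orthants, their likelihood ratio averages to exactly one over $\sigma$. So the mixture is within total variation $m^22^{-n}$ of the pre-change law. Apply Lemma VIII.1. ∎

For the same family and $\gamma=2^d$, Theorem VII.2 gives a polynomial bound when the trajectory is observed at a high frame rate.

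### B. A Structural Condition Is Necessary

**Theorem VIII.3 (Hidden Changes).** On a $d$-dimensional torus, there are a drift $\beta_0=b$ and a family of drifts $\beta_\sigma$, all regular with $L\le d^C$, such that $J(\beta_\sigma)\ge1$ and the following holds. Every rule with $\mathbb E_\infty T\ge2^d$, even one that observes the continuous path, has $\mathrm{MD}(T)\ge e^{cd}$ for some $\sigma$.

The diffusion repeatedly draws a random address and then tosses a coin. The change biases the coin in a direction that depends on the address. It does so through a Doob transform, so the path reveals almost nothing beyond the outcome of the toss.

*Proof.* Let $d=n+2$. Call a quantity *negligible* if its absolute value is at most $Ce^{-cn}$.

*Step 1: the pre-change process.* The state consists of a clock $S\in\mathbb R/12n\mathbb Z$ and angles $Y,Z_1,\dots,Z_n\in\mathbb R/2\pi\mathbb Z$. Let $\chi_{p,q}$ be a smooth $[0,1]$-valued function, equal to $1$ on $[pn,qn]$ and to $0$ outside $[pn-1,qn+1]$, with derivatives bounded independently of $n$. Define $b$ by
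$$\begin{aligned}dS&=dt+dW^S,\\ dY&=-n\chi_{6,11}(S)\sin2Y\,dt+dW^Y,\\ dZ_i&=-n\chi_{2,11}(S)\sin2Z_i\,dt+dW^i.\end{aligned}$$
Probabilities refer to this process unless stated otherwise. Except with negligible probability,
$$|S_t-S_0-t|\le n/10\quad\text{for all }t\le30n.\tag{7}$$
The clock is independent of the other noises, so we may condition on its path.

We need two facts about $dx=-n\sin2x\,dt+dW$.

- From any start, it reaches $\{\sin x=0\}$ within time $n/2$, except with negligible probability. The drift points toward this set, so comparison with Brownian motion gives a chance of at least $c$ in each unit of time.
- If $\sin^2x_0\le q<q'<1$ for fixed $q,q'$, then $\sin^2x_t<q'$ for all $t\le30n$, except with negligible probability.

For the second fact, take $U=e^{n\sin^2x}$. Its image under the generator is $(n\cos2x-\frac12n^2\sin^22x)U$. This is positive only where $\sin^2x\le1/n$, so it is at most $en$. Optional stopping bounds the exit probability by $e^{-nq'}(e^{nq}+30en^2)$.

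*Step 2: a harmonic function.* Let $\alpha=n^{-5}$. Run $(S,Y)$ on the half-cylinder $s<10n$, with $\chi_{6,11}$ extended by zero to the left. Let $\tau$ be the time at which $S$ reaches $10n$, and put
$$g(s,y)=\alpha\,\mathbb E_{s,y}[\operatorname{sgn}\cos Y_\tau].$$
Then $\mathcal L_bg=0$ and $g(s,y+\pi)=-g(s,y)$.

For $s\le5n$, the angle $Y$ is a free Brownian motion for time $n/2$ on the event (7). Its law is then uniform up to a negligible error, so $g$ is negligible. For $7n\le s\le9n+1$ and $\sin^2y\le3/4$, the second fact shows that $g-\alpha\operatorname{sgn}\cos y$ is negligible.

Rescale a disc of radius $1/n$ to unit size. The equation for $g$ then has uniformly smooth coefficients. For $s\le9n$, interior elliptic estimates therefore bound $|D^kg|$ by $C_kn^k$ times the oscillation of $g$ on that disc. Hence $|D^kg|\le C_kn^k\alpha$, and
$$\nabla g\text{ is negligible if }s\le4n,\text{ or if }8n\le s\le9n\text{ and }\sin^2y\le\tfrac12.\tag{8}$$

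*Step 3: the changes.* The *address* of $z$ is $a(z)=(\operatorname{sgn}\cos z_i)_{i\le n}$. Let $\omega$ be a smooth $[0,1]$-valued function on the circle, equal to $1$ where $\sin^2\le1/2$ and to $0$ where $\sin^2\ge3/4$. For $\sigma:\{\pm1\}^n\to\{\pm1\}$, put
$$\tilde\sigma(z)=\sigma(a(z))\prod_i\omega(z_i),\qquad u_\sigma=\chi_{4,8}(s)\frac{\tilde\sigma(z)\nabla g}{1+\tilde\sigma(z)g},\qquad\beta_\sigma=b+u_\sigma .$$
These drifts are smooth and satisfy (R1) with $L\le n^C$. Also $|u_\sigma|\le Cn\alpha=Cn^{-4}$.

Two copies of the pre-change process can be coupled within time $Cn^2$ with probability at least $0.9$. First couple the clocks by reflection. Then couple the angles during the next passage of the clock through $[0,n]$, where they are free Brownian motions. Over time $Cn^2$, the theorems of Girsanov and Pinsker show that adding $u_\sigma$ changes the law by $O(n^{-3})$ in total variation. So (R2) holds for $b$ and every $\beta_\sigma$, with $L\le n^C$.

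*Step 4: the likelihood ratio of one cycle.* Cut the path into cycles at the successive first passages of the unwrapped clock through multiples of $12n$. Within a cycle, let $\tau_p$ be the first time the clock has advanced by $pn$, and let $a=a(Z_{\tau_3})$. Call the cycle *good* if:

- (7) holds from its start;
- $\sin^2Z_i\le1/2$ on $[\tau_3,\tau_9]$ for every $i$;
- $\sin^2Y\le1/2$ on $[\tau_7,\tau_9]$.

By Step 1, a cycle is good except with negligible probability, whatever the past.

In a good cycle, $u_\sigma$ vanishes along the path outside $[\tau_3,\tau_9]$. On that interval it equals $\chi_{4,8}\nabla\log(1+\sigma(a)g)$. If $\chi_{4,8}$ were replaced by $1$, Itô's formula and $\mathcal L_bg=0$ would make the Girsanov factor of the cycle exactly
$$\frac{1+\sigma(a)g(X_{\tau_9})}{1+\sigma(a)g(X_{\tau_3})}.$$
By (8), the omitted integrand is negligible in a good cycle. It depends on $\sigma$ only through the sign $\sigma(a)$. The two corresponding stochastic integrals are therefore negligible, except with negligible probability. Moreover, $g(X_{\tau_3})$ is negligible. Hence, except with negligible probability and simultaneously for all $\sigma$, the factor of the cycle is at least
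$$(1-Ce^{-cn})\big(1+\sigma(a)g(X_{\tau_9})\big).\tag{9}$$

*Step 5: the mixture is invisible.* On the event (7), $Z$ is free during the first $n$ time units of a cycle, and so becomes uniform up to a negligible error. Its dynamics are invariant under each shift $z_i\mapsto z_i+\pi$. Thus, given the past, $a$ is uniform on $\{\pm1\}^n$ up to a negligible error.

Take $N=\lfloor e^{c_1n}\rfloor$ with $c_1>0$ small. With probability $1-o(1)$, the first $N$ cycles all satisfy (9), have distinct addresses, and together last longer than $N$. For distinct addresses, the signs $\sigma(a)$ are independent and symmetric under uniform $\sigma$. The mixture likelihood ratio $\Lambda$ of these cycles is then at least $(1-Ce^{-cn})^N=1-o(1)$. So the total variation $\mathbb E(1-\Lambda)^+$ is $o(1)$.

From an arbitrary state, the first cycle starts after mean time at most $12n$. Postponing the change until then costs $O(n^{-7})$ in KL divergence. The hypothesis of Lemma VIII.1 therefore holds with $m=N$.

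*Step 6: each change is large.* From any state, the first full cycle is good and ends before time $30n$, except with negligible probability. Consider the martingale $g(X_t)$ from $\tau_3$ to $\tau_9$. Stop it early if the clock falls back to the start of the cycle or time $30n$ is reached, both of which have negligible probability.

Up to negligible errors, this martingale moves from $0$ to $\pm\alpha$. Its expected quadratic variation $\mathbb E\int|\nabla g|^2dt$ is thus $(1-o(1))\alpha^2$. With (8), this gives
$$\mathbb E_x\int_0^{30n}|u_\sigma(X_t)|^2dt\ge\alpha^2/2 .$$
The integral is at most $Cn^3\alpha^2$. The laws under $b$ and $\beta_\sigma$ on $[0,30n]$ differ by $O(n^{-7/2})$ in total variation. So the expectation under $\beta_\sigma$ is at least $\alpha^2/4$ for every $x$. Averaging over the stationary law gives $J(\beta_\sigma)\ge n^{-11}/120$.

Finally, replace $X_t$ by $n^{-6}X_{n^{12}t}$. The noise remains standard, $L$ remains polynomial, and $J$ is multiplied by $n^{12}$, so $J\ge1$. The horizon becomes $Nn^{-12}$, which is still exponential in $d$. Lemma VIII.1 completes the proof. ∎

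*Remark.* Theorem VII.1 forces $\min_\sigma\mathcal G(\beta_\sigma)$ to be exponentially small in this example. More generally, it shows that a change can escape detection in polynomial time only if both its curl and its Hyvärinen score difference are superpolynomially small in mean square.

## IX. Conclusion

For a diffusion observed at a high frame rate, the pre-change conditional score suffices to detect smooth changes of drift with delay polynomial in the dimension, under any one of three structural conditions. The guarantee tolerates error in the learned score. It fails for independent samples, and it fails for general smooth and rapidly mixing diffusions.

The results assume a known constant noise level and an accurate pre-change model. We have not optimized the exponent $K$, and the value given by the proof is too large to guide numerical tuning. The optimal exponent remains open, as does the question of whether the $\chi^2$ bound in (c) can be removed.
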